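# The Value of Active Sampling in Distribution Learning from Indirect Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner wants the distribution of a hidden variable $X$ on $n$ symbols. At each step it selects one of $K$ known functions and sees its value on a fresh copy of $X$. We ask how many samples can be saved by letting the selection depend on past observations. Over convex classes of distributions, the largest possible saving is a factor of $n^{5/4}$, up to logarithms. For all functions, every convex class and every norm, a non-adaptive experiment with $O(n^{5/4}t)$ samples comes within a constant factor of the minimax error of every adaptive policy with $t$ samples. The constants do not depend on $K$ or on the conditioning of the functions. Conversely, we construct deterministic functions and a convex class on which a sequential algorithm saves a factor of $n^{5/4}/\log^4 n$ under mean-squared error. Adaptivity can therefore be worth polynomially more than the dimension, which is the bound suggested by classical optimal design.

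## I. Introduction

Surveys, sensors and privacy mechanisms often report only a coarse feature of the quantity of interest. The analyst can usually choose which feature is reported. The choices can be fixed in advance, or revised as the answers arrive. Revising them requires feedback, so one would like to know how much it can gain.

Gupta, Joshi and Yağan [1] modeled this with a hidden discrete variable $X$ and functions $g_1,\dots,g_K$, called *arms*. They observed that the best allocation of pulls depends on the unknown distribution, and argued that the learner should therefore be active. In their simulations, active rules save up to about 30% of the pulls. In this paper we determine how large the saving can be.

### A. Related Prior Work

The paper [1] gives a rank condition for consistency, a Cramér–Rao bound, and the rate $1/t$ for a fixed set of arms. Its problem belongs to the sequential design of experiments [2], where gains from adaptivity have been studied for hypothesis testing [3].

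The gain is trivially at most $K$, but $K$ can be exponential in $n$. For linear regression with fixed Gaussian noise in dimension $d$, the Kiefer–Wolfowitz theorem [4] gives one design whose information matrix dominates $1/d$ times that of any arm. This bounds the gain by $d$. The argument fails for indirect samples, because the noise of an arm depends on the unknown distribution and can vanish.

Particular families of arms are understood. Interaction does not help for learning an unrestricted distribution under communication or local privacy constraints [5]. It does help for some structured classes [6] and for threshold queries [7], [8]. The general bounds of [9], [10] describe active error through the decision-estimation coefficient, up to an entropy factor. Largest gains from adaptivity for noiseless measurements on convex sets are studied in [11]. We know of no earlier determination of the largest gain for indirect samples.

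Our proofs borrow several ideas:

- determinant maximization from [4];
- saddle-point construction of estimators from [12];
- bounding mutual information through a reference law, as in [13];
- comparing posterior means with and without a hidden variable, as in [14], [15];
- random codes as samplers [16], and pointer chasing as a source of adaptivity, as in [17].

### B. Main Contributions

Let $d\le n-1$ be the observable dimension of the class, defined in Section II.

1. A passive policy with $260\,d^{5/4}t$ pulls has at most $100$ times the squared error of the best active policy with $t$ pulls (Theorem 1). The same pulls serve every norm.
2. The exponent $5/4$ is optimal, even for deterministic arms and mean-squared error, and even if $100$ is replaced by any other constant (Theorem 3).
3. The factor improves to $O(d)$ for arms with bounded likelihood ratios. It improves to $O(n\log n)$ at any fixed level of mean-squared error (Theorem 2).

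The example behind Theorem 3 uses a proper convex subset of the simplex. For the full simplex with mean-squared error, we determine the exponent at fixed error levels, where it equals $1$. For vanishing error in that case, we only bound it by $5/4$.

## II. Problem Formulation

The variable $X$ takes values in $[n]$. Its distribution $p$ lies in a known compact convex class $\mathcal P$. Arm $k\in[K]$ has $m_k$ possible outputs and a known column-stochastic matrix $A_k$. Pulling it returns an independent output with law $A_kp$. The deterministic arms of [1] have $A_k(y,x)=\mathbf 1\{g_k(x)=y\}$. General matrices give the noisy arms proposed in the conclusion of [1].

An *active* policy specifies the law of the next arm given the arms and outputs so far. A *passive* policy draws all its arms, possibly at random, before seeing any output. In both cases the estimate $\hat p\in\mathbb R^n$ is a function of the *transcript*, which is the sequence of arms and outputs.

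**Definition 1 (Estimation error).** Fix a seminorm $\|\cdot\|$ on $\mathbb R^n$. Let
$$\varepsilon_{\rm act}(t)=\inf\ \sup_{p\in\mathcal P}\mathbb E_p\|\hat p-p\|^2,$$
where the infimum is over active policies with $t$ pulls and their estimators. Define $\varepsilon_{\rm pas}(t)$ in the same way for passive policies. The Euclidean norm gives the mean-squared error (MSE).

Let $A$ be the matrix obtained by stacking the $A_k$. Let $d$ be the dimension of the span of $\{A(p-q):p,q\in\mathcal P\}$, so that $d\le\operatorname{rank}(A)-1\le n-1$. We assume $d\ge1$, since otherwise the outputs carry no information. Fix $p^0\in\mathcal P$. There are an affine map $\theta:\mathcal P\to\mathbb R^d$ and vectors $r_{ky}$ spanning $\mathbb R^d$ such that
$$(A_kp)(y)=(A_kp^0)(y)+\langle r_{ky},\theta(p)\rangle. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm, $D$ for Kullback–Leibler divergence and $I$ for mutual information. Logarithms are natural. Two examples show what is at stake.

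**Example 1 (Binary search).** Let $\mathcal P$ be the full simplex, let $g_k(x)=\mathbf 1\{x\le k\}$ for $k<n$, and use MSE. For fixed $\eta>0$, an active policy can repeatedly bisect all intervals of estimated mass at least $\eta$. This gives error $O(\eta)$ with $O_\eta(\log^2n)$ pulls. A passive policy with at most $(n-1)/2$ pulls omits some arm $k$ with probability at least $1/2$. It then cannot distinguish the point masses at $k$ and $k+1$, so its error is at least $1/4$. The gain is nearly $n$.

**Example 2 (Convexity is needed).** Let $X=(\phi,b)$, where $\phi$ is one of $m$ equally spaced angles and $b\in\{0,1\}$. Consider the nonconvex class of point masses, with MSE. Two binary arms have means $(1+\cos\phi)/2$ and $(1+\sin\phi)/2$. For each of the angles $\psi$, another has mean $(1-\cos(\phi-\psi))/4+\eta b$. Here $d=3$.

Let $\eta\to0$ with $m$ fixed. An active policy identifies $\phi$ and then finds $b$ with $O(1/\eta)$ pulls of the arm $\psi=\phi$. Every other arm gives divergence only $O_m(\eta^2)$ between the two values of $b$. A passive policy therefore needs $\Omega(1/\eta)$ expected pulls for each $\psi$. The gain is of order $m$, although $d$ is fixed.

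## III. Structural Properties of the Arms

Fix the active budget $t$ and put $\rho=1/(32t)$. An *allocation* is a probability vector $\lambda$ on the arms. A pull *from $\lambda$* draws an arm from $\lambda$ and records the arm and its output.

We use the minimax theorem in the following form [18]. A continuous function on a product of two compact convex sets, concave in one argument and convex in the other, has a saddle point.

### A. Masks

Because $\mathcal P$ is convex, an active policy must also work on $(p+w)/2$ for every $w\in\mathcal P$. We can choose $w$ to add noise where the policy would otherwise find an unusually quiet arm.

**Definition 2 (Mask).** A mask is an array $\omega_{ky}=(A_kw)(y)+e_{ky}$, where $w\in\mathcal P$, $e_{ky}\ge\rho/(2m_k)$, and $\sum_ye_{ky}=\rho$ for each $k$. We fix one such representation for each mask. Its information matrices are
$$F_k(\omega)=\sum_y\frac{r_{ky}r_{ky}^\top}{\omega_{ky}},\qquad F_\lambda(\omega)=\sum_k\lambda_kF_k(\omega).$$

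The masks form a compact convex set of positive arrays. For each $p\in\mathcal P$, some mask dominates $Ap$ entrywise.

**Lemma 1.** Fix an active policy with $t$ pulls, and let $\mathbb P_p$ denote its transcript law under $p$. For each mask $\omega$, built from $w$, and each $v\in\mathbb R^d$, there is a transcript law $\mathbb Q_{\omega,v}$ such that for all $p\in\mathcal P$,
$$D(\mathbb P_{(p+w)/2}\,\|\,\mathbb Q_{\omega,v})\le\sum_kt_k\,(v-\theta(p))^\top F_k(\omega)(v-\theta(p))+\frac1{16}.$$
Here $t_k$ is the expected number of pulls of arm $k$ under $(p+w)/2$. In particular, it does not depend on $v$.

*Proof.* Fix $k$. Let $a=A_k(p+w)/2$ and
$$b_y=\tfrac12\big[(A_kp^0)(y)+\langle r_{ky},v\rangle\big]_++\tfrac12(A_kw)(y)+e_{ky}.$$
Define $\mathbb Q_{\omega,v}$ by running the policy with output law $\bar b=b/\sum_yb_y$ on arm $k$. Using $\log x\le x-1$ twice,
$$D(a\|\bar b)=\sum_ya_y\log\frac{a_y}{b_y}+\log\sum_yb_y\le\sum_y\frac{(a_y-b_y)^2}{b_y}.$$
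By (1), $|a_y-b_y|\le\frac12|\langle r_{ky},v-\theta(p)\rangle|+e_{ky}$. Also $b_y\ge\omega_{ky}/2$ and $b_y\ge e_{ky}$. Each summand is therefore at most
$$\langle r_{ky},v-\theta(p)\rangle^2/\omega_{ky}+2e_{ky}.$$
The chain rule and $2\rho t=1/16$ finish the proof. ∎

### B. Two allocations

The first allocation gives an estimate whose variance is small in most directions. The exceptional directions may depend on $p$.

**Lemma 2.** There are an allocation $\lambda^*$, a mask $\omega^*$ and coordinates on $\mathbb R^d$ with the following properties. Put
$$\xi_{ky}=\frac{r_{ky}}{\omega^*_{ky}},\qquad B_k=\max_y|\xi_{ky}|^2,\qquad C(p)=\sum_{k,y}\lambda^*_k(A_kp)(y)\,\xi_{ky}\xi_{ky}^\top .$$

(a) $F_{\lambda^*}(\omega^*)=\mathrm{Id}$, and $\operatorname{tr}F_k(\omega^*)\le d$ for all $k$.

(b) $\operatorname{tr}C(p)\le d$ for all $p\in\mathcal P$, and $\bar B:=\sum_k\lambda_k^*B_k\le64dt$.

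(c) One pull from $\lambda^*$ gives an unbiased estimate of $\theta(p)$ with covariance at most $C(p)$.

*Proof.* The function $(\det F_\lambda(\omega))^{1/d}$ is concave in $\lambda$. By the Cauchy–Binet formula, the determinant is a nonnegative combination of products of the numbers $1/\omega_{ky}$. It is thus log-convex in $\omega$ or identically zero, and its $d$th root is convex in $\omega$.

Take a saddle point $(\lambda^*,\omega^*)$. Its value is positive because the $r_{ky}$ span $\mathbb R^d$. Choose coordinates in (1) so that $F_{\lambda^*}(\omega^*)=\mathrm{Id}$. First-order optimality in $\lambda$ gives (a). First-order optimality in $\omega$ gives, for every mask $\omega$,
$$\sum_{k,y}\lambda_k^*\omega_{ky}|\xi_{ky}|^2\le\sum_{k,y}\lambda_k^*\omega^*_{ky}|\xi_{ky}|^2=d .$$
A mask dominating $Ap$ yields $\operatorname{tr}C(p)\le d$. A mask with $e_{ky}\ge\rho/2$ at a maximizer of $|\xi_{ky}|$ for each $k$ yields $\bar B\le2d/\rho=64dt$.

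Finally, by (1) and (a), the mean of $\xi_{ky}$ under a pull from $\lambda^*$ is $\theta(p)$ plus a known constant. Its second moment is $C(p)$. ∎

We keep these coordinates from now on. The second allocation has a single covariance bound that holds for all $p$.

**Lemma 3.** There are an allocation $\lambda^\circ$ and a matrix $J\succ0$ with the following properties. Write $D^\circ(p\|q)=\sum_k\lambda^\circ_kD(A_kp\|A_kq)$.

(a) One pull from $\lambda^\circ$ gives an unbiased estimate of $\theta(p)$ with covariance at most $J^{-1}$, for all $p\in\mathcal P$.

(b) If $p,q\in\mathcal P$ and $\delta=\theta(p)-\theta(q)$, then $\delta^\top J\delta\le4D^\circ(p\|q)$.

(c) For every $\Sigma\succeq0$, some mask $\omega$ satisfies $\max_k\operatorname{tr}(F_k(\omega)\Sigma)\le d\operatorname{tr}(J\Sigma)$.

*Proof.* A *probe* is an allocation $\lambda$ together with vectors $\psi_{ky}$, in a Euclidean space of any finite dimension, such that
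$$\sum_{k,y}\omega_{ky}\psi_{ky}\psi_{ky}^\top\preceq\mathrm{Id}\quad\text{for every mask }\omega. \tag{2}$$
Its *response* is $R=\sum_{k,y}\sqrt{\lambda_k}\,\psi_{ky}r_{ky}^\top$. Let $\mathcal J$ be the set of all resulting matrices $R^\top R$.

Projecting the $\psi_{ky}$ onto the range of $R$ shows that dimension $d$ suffices. Since (2) bounds the $\psi_{ky}$, the set $\mathcal J$ is compact. Taking $\lambda$ uniform and $\psi_{ky}$ a small multiple of $r_{ky}$ gives a positive definite element.

The set $\mathcal J$ is also convex. Given two probes and $\alpha\in(0,1)$, put $\lambda''=\alpha\lambda+(1-\alpha)\lambda'$ and
$$\psi''_{ky}=\Big(\sqrt{\alpha\lambda_k/\lambda''_k}\ \psi_{ky},\ \sqrt{(1-\alpha)\lambda'_k/\lambda''_k}\ \psi'_{ky}\Big),$$
with $\psi''_{ky}=0$ if $\lambda''_k=0$. Cauchy–Schwarz gives $\langle(u,u'),\psi''_{ky}\rangle^2\le\langle u,\psi_{ky}\rangle^2+\langle u',\psi'_{ky}\rangle^2$, so (2) holds. The new matrix is $\alpha R^\top R+(1-\alpha)R'^\top R'$.

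Let $J=R^\top R$ maximize the determinant on $\mathcal J$, with probe $(\lambda^\circ,\psi)$. First-order optimality gives
$$\operatorname{tr}(J^{-1}J')\le d\quad\text{for all }J'\in\mathcal J. \tag{3}$$

(a) Under a pull from $\lambda^\circ$, the statistic $\psi_{ky}/\sqrt{\lambda^\circ_k}$ has mean $R\theta(p)$ plus a known constant. By (2), its second moment is at most $\mathrm{Id}$. Subtract the constant and multiply by $J^{-1}R^\top$.

(b) Put $a=Ap$ and $b=Aq$. For a unit vector $u$,
$$\langle u,R\delta\rangle^2\le\Big(\sum_{k,y}\lambda_k^\circ\frac{(a_{ky}-b_{ky})^2}{a_{ky}+b_{ky}}\Big)\Big(\sum_{k,y}(a_{ky}+b_{ky})\langle u,\psi_{ky}\rangle^2\Big).$$
The second factor is at most $2$ by (2). The first is at most $2\sum_{k,y}\lambda^\circ_k(\sqrt{a_{ky}}-\sqrt{b_{ky}})^2\le2D^\circ(p\|q)$.

(c) The function $\operatorname{tr}(F_\lambda(\omega)\Sigma)$ is linear in $\lambda$ and convex in $\omega$. Let $(\lambda,\bar\omega)$ be a saddle point. Its value is $\tau=\max_k\operatorname{tr}(F_k(\bar\omega)\Sigma)$, and we may assume $\tau>0$. Put
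$$\psi'_{ky}=\sqrt{\lambda_k/\tau}\ \Sigma^{1/2}r_{ky}/\bar\omega_{ky}.$$
First-order optimality in $\omega$ says that $\sum_{k,y}\omega_{ky}|\psi'_{ky}|^2\le1$ for every mask. Hence $(\lambda,\psi')$ is a probe, with response $R'=\Sigma^{1/2}F_\lambda(\bar\omega)/\sqrt\tau$. By Cauchy–Schwarz and (3),
$$\tau=\big(\operatorname{tr}(R'\Sigma^{1/2})\big)^2\le\operatorname{tr}(R'J^{-1}R'^\top)\operatorname{tr}(J\Sigma)\le d\operatorname{tr}(J\Sigma).\qquad∎$$

The two allocations complement each other. The first has at most $\sqrt d$ directions of variance above $\sqrt d$. We learn these directions from data, control them with the second allocation, and mask them using Lemma 3(c).

**Lemma 4.** Let $N\ge64dt$. There are a passive experiment $Y=(Y_0,Y_1,Y_2)$ with $3N$ pulls, a mask $\omega$ depending only on $Y_0$, and a vector $v$ depending on $Y$, such that for every $p\in\mathcal P$,
$$\mathbb E\max_k\mathbb E\big[(v-\theta(p))^\top F_k(\omega)(v-\theta(p))\,\big|\,Y_0\big]\le\frac{10\,d^{3/2}}N .$$

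*Proof.* Each of the three independent batches has $N$ pulls.

*Estimating the covariance.* Draw $Y_0$ from the allocation $\lambda_k^*B_k/\bar B$. Let $\hat C$ be the sample average of $(\bar B/B_k)\xi_{ky}\xi_{ky}^\top$. Each term has mean $C(p)$. Its Frobenius norm equals its trace and is at most $\bar B$, so its squared norm has mean at most $\bar Bd\le Nd$. Therefore
$$\mathbb E\|\hat C-C(p)\|_F^2\le d,\qquad\mathbb E(\operatorname{tr}\hat C)^2\le d^2+d\le2d^2 .$$
Put $\Gamma=\hat C+\sqrt d\,\mathrm{Id}$ and $\kappa=\max\{1,\|\hat C-C(p)\|_F/\sqrt d\}$. Then $C(p)\preceq\kappa\Gamma$ and $\mathbb E\kappa^2\le2$.

*Choosing $v$.* Draw $Y_1$ from $\lambda^*$ and $Y_2$ from $\lambda^\circ$. Let $v_1$ and $v_2$ be the averaged estimates of Lemmas 2(c) and 3(a). Set
$$S=(\Gamma^{-1}+J)^{-1},\qquad v=S(\Gamma^{-1}v_1+Jv_2).$$
Given $Y_0$, the vector $v$ is unbiased, with covariance at most $S(\kappa\Gamma^{-1}+J)S/N\preceq\kappa S/N$.

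*Choosing $\omega$.* Split the spectral decomposition of $S$ as $S_1+S_2$, where $S_1$ has the eigenvalues above $2\sqrt d$. Since $S\preceq\Gamma$, the rank of $S_1$ is at most $\operatorname{tr}\hat C/\sqrt d$. Since $S_1\preceq S\preceq J^{-1}$, the trace of $JS_1$ is at most this rank. Lemma 3(c) gives a mask $\omega'$ with
$$\operatorname{tr}(F_k(\omega')S_1)\le\sqrt d\operatorname{tr}\hat C\quad\text{for all }k.$$
Lemma 2(a) gives $\operatorname{tr}(F_k(\omega^*)S_2)\le2d^{3/2}$.

Let $\omega=(\omega'+\omega^*)/2$. Then $F_k(\omega)\preceq2F_k(\omega')$ and $F_k(\omega)\preceq2F_k(\omega^*)$. By Cauchy–Schwarz, the quantity in the lemma is at most
$$\frac1N\,\mathbb E\big[\kappa\,(2\sqrt d\operatorname{tr}\hat C+4d^{3/2})\big]\le\frac{(4+4\sqrt2)\,d^{3/2}}N.\qquad∎$$

## IV. Bounds on the Estimation Error

### A. Upper bounds on the passive error

Throughout this subsection, fix an active policy with $t$ pulls whose error is at most $\varepsilon$ on $\mathcal P$. Its existence forces $\lambda^\circ$ to distinguish distant distributions.

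**Lemma 5.** For all $p,q\in\mathcal P$,
$$\|p-q\|^2\le32\,\varepsilon\,\big(1+16\,dt\,D^\circ(p\|q)\big).$$

*Proof.* Let $\delta=\theta(p)-\theta(q)$. Lemma 3(c) gives a mask $\omega$, built from some $w$, with $\delta^\top F_k(\omega)\delta\le d\,\delta^\top J\delta$ for all $k$. Put
$$a=(1+4dt\,\delta^\top J\delta)^{-1/2},\qquad p_\pm=\frac{p+q}2\pm a\,\frac{p-q}2\in\mathcal P .$$
Apply Lemma 1 with $v=\theta((p+q)/2)$. Both laws $\mathbb P_{(p_\pm+w)/2}$ have divergence at most $1/8$ from $\mathbb Q_{\omega,v}$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two parameters $(p_\pm+w)/2$ are at distance $a\|p-q\|/2$. For any estimate, the two squared errors thus sum to at least $a^2\|p-q\|^2/8$. Integrating against the minimum of the two laws gives $2\varepsilon\ge a^2\|p-q\|^2/16$. Now use Lemma 3(b). ∎

Next we show that a hint containing $H$ nats can be replaced by $O(dtH)$ passive pulls.

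**Lemma 6.** Let $p$ be random, with finite support in $\mathcal P$. Let $Y,Z$ be finitely valued random variables with $I(p;Z\mid Y)\le H$. Suppose that some function $\tilde p$ of $(Y,Z)$ has $\mathbb E\|\tilde p-p\|^2\le4\varepsilon$. Let $N\ge128\,dtH$ be a positive integer. Then some $\mathcal P$-valued function $\bar p$ of $Y$ and $N$ fresh pulls from $\lambda^\circ$ has $\mathbb E\|\bar p-p\|^2\le100\varepsilon$.

*Proof.* Call the fresh pulls $U_1,\dots,U_N$. Data processing gives $I(Z;U_1,\dots,U_N\mid Y)\le H$. By the chain rule, some $j$ satisfies $I(Z;U_j\mid W)\le H/N$, where $W=(Y,U_1,\dots,U_{j-1})$.

Put $\bar p=\mathbb E[p\mid W]$ and $p'=\mathbb E[p\mid W,Z]$. Both lie in $\mathcal P$. Output laws are linear in $p$, so $U_j$ is distributed as a pull under $\bar p$ given $W$, and as a pull under $p'$ given $(W,Z)$. Hence
$$\mathbb E\,D^\circ(p'\|\bar p)=I(Z;U_j\mid W)\le H/N.$$
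Lemma 5 gives $\mathbb E\|p'-\bar p\|^2\le36\varepsilon$. Jensen's inequality gives $\mathbb E\|\tilde p-p'\|^2\le4\varepsilon$. By the triangle inequality in $L^2$,
$$\mathbb E\|\bar p-p\|^2\le(6+2+2)^2\varepsilon.\qquad∎$$

**Theorem 1 (Bound on the gain from active sampling).** For all arms, every compact convex class, every seminorm and every $t\ge1$,
$$\varepsilon_{\rm pas}(T)\le100\,\varepsilon_{\rm act}(t)\qquad\text{whenever}\quad T\ge260\,d^{5/4}\,t .$$
The passive choice of arms does not depend on the seminorm.

*Proof.* Let $N=\lceil64d^{5/4}\rceil t$. The passive experiment consists of the data $Y$ of Lemma 4 and $N$ more pulls from $\lambda^\circ$. It uses $4N\le260d^{5/4}t$ pulls.

Give $p$ any finitely supported prior on $\mathcal P$. Let $\omega$ and $v$ be as in Lemma 4, with $\omega$ built from $w=w(Y_0)$. For the analysis only, run the active policy on independent samples from $(p+w)/2$. Call its transcript $Z$ and its estimate $\hat p$. Then $\tilde p=2\hat p-w$ satisfies $\mathbb E\|\tilde p-p\|^2\le4\varepsilon$.

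The law $\mathbb Q_{\omega,v}$ is a function of $Y$, so
$$I(p;Z\mid Y)\le\mathbb E\,D(\mathbb P_{(p+w)/2}\,\|\,\mathbb Q_{\omega,v}).$$
The expected counts $t_k$ in Lemma 1 are determined by $(p,Y_0)$ and sum to $t$. Conditioning on $(p,Y_0)$ and applying Lemma 4 gives
$$I(p;Z\mid Y)\le\frac{10\,t\,d^{3/2}}N+\frac1{16}\le\frac{d^{1/4}}4=:H. \tag{4}$$
Since $128\,dtH\le N$, Lemma 6 gives Bayes error at most $100\varepsilon$ without using $Z$.

The experiment does not depend on the prior and has finitely many outcomes. Its $\mathcal P$-valued estimators form a compact convex set, on which the error at each $p$ is continuous and convex. For every finite subset of $\mathcal P$, the minimax theorem gives one estimator with error at most $100\varepsilon$ on that subset. By compactness, one estimator works on all of $\mathcal P$. Finally, let $\varepsilon$ decrease to $\varepsilon_{\rm act}(t)$. ∎

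**Remark 1.** After $N$ passive pulls, the active transcript holds about $td^{3/2}/N$ further nats about $p$. Each nat costs about $dt$ passive pulls to replace. Solving $N=(td^{3/2}/N)\,dt$ gives the exponent $5/4$.

**Theorem 2 (Cases with a smaller gain).** Suppose that an active policy with $t$ pulls has error at most $\varepsilon$. Then $\varepsilon_{\rm pas}(T)\le100\varepsilon$ in each of the following cases.

(a) $A_kp\le\beta A_kq$ entrywise for all $k$ and all $p,q\in\mathcal P$, and $T\ge34\sqrt\beta\,dt$.

(b) $\mathcal P$ is covered by at most $e^H$ balls of radius $\sqrt\varepsilon$, and $T\ge128\,dHt$. For MSE one can always take $H=\lceil1/\varepsilon\rceil\log n$.

*Proof.* As above, it suffices to bound the Bayes error for finitely supported priors.

(a) Here $Ap\le\beta\omega^*$, so $C(p)\preceq\beta\,\mathrm{Id}$. Let $N=\lceil16\sqrt\beta\,d\rceil t$. Repeat the preceding proof with $Y=Y_1$, $v=v_1$ and $\omega=\omega^*$. By Lemma 2(a), the bound (4) becomes $t\beta d/N+1/16\le\sqrt\beta/8$. Lemma 6 applies with $N$ further pulls.

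(b) Apply Lemma 6 with $Y$ constant and $Z$ the index of a ball containing $p$. For MSE, the empirical distribution of $\lceil1/\varepsilon\rceil$ draws has expected squared error at most $\varepsilon$. The possible empirical distributions therefore give the required centers. ∎

Case (a) includes locally differentially private arms. Case (b) shows that, at a fixed level of MSE, no arms gain more than the thresholds of Example 1, up to logarithms.

### B. Orderwise tightness

**Theorem 3 (The exponent $5/4$ is optimal).** Let $\alpha\ge1$. For all sufficiently large $n$, there are deterministic arms on $n$ symbols, a compact convex class, a budget $t$ and a number $\varepsilon>0$ such that, for MSE,
$$\varepsilon_{\rm act}(t)\le\varepsilon,\qquad\text{and}\qquad\varepsilon_{\rm pas}(T)\ge\alpha\varepsilon\quad\text{for all }T\le\frac{n^{5/4}}{\log^4n}\,t .$$

The construction has two sources of gain. A weak signal lies on one of about $n$ lines, and only the arms tuned to that line see it with little noise. Within the line, the signal contains pointers to its other parts, which saves a further factor of about $n^{1/4}$. The difficulty is that a convex class contains mixtures, in which other lines add noise to the pointers. We use a code to ensure that this noise can block only a few signals.

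Put $\gamma=1/(104\alpha)$, and let $h$ be a large integer. From now on, implicit constants depend only on $\gamma$. A *cell* is a pair $(l,u)\in[h]^2$. *Layer $l$* consists of the $h$ cells with first coordinate $l$. The cells of a word $c\in[h]^h$ are the pairs $(l,c_l)$.

**Lemma 7.** For large $h$, the following objects exist.

(a) Permutations $\sigma_1,\dots,\sigma_{40}$ of $[h]$, closed under inversion, with this property. In the graph with edges $\{l,\sigma_j(l)\}$, every set of at least $3h/4$ vertices induces a connected component of size at least $h/4$.

(b) A code $\mathcal C\subset[h]^h$ of size $\lfloor e^{h/8}\rfloor$ such that:

- distinct words share at most $\gamma h$ cells;
- each cell belongs to at most a fraction $2/h$ of the words;
- for every set of at most $h^2/32$ cells, fewer than $8h$ words have $h/4$ or more cells in it.

(c) Sets $E_1,\dots,E_h\subset[L]$ of a common size $\ell\ge4/\gamma$, with pairwise intersections of size at most $\gamma\ell/4$. Both $\ell$ and $L$ are $\Theta(\log h)$.

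The proof is in the Appendix.

**The alphabet.** A *slot* is an element $z=(l,u,j,b)$ of $[h]^2\times[40]\times[L]$. It belongs to the cell $(l,u)$. Choose a prime $M$ between $40Lh^2$ and $80Lh^2$, and identify the slots with distinct elements of $\mathbb F_M$.

A *point* is a pair consisting of a slot and an element of $\mathbb F_M$. A *line* is an affine map $i:\mathbb F_M\to\mathbb F_M$, and it passes through the points $(z,i(z))$. There are $M^2$ lines. Each point lies on $M$ lines, and two distinct lines share at most one point.

The alphabet consists of the points, the lines and one extra symbol $\star$. Its size is $\Theta(h^4\log^2h)$.

**The class.** A *link* on line $i$ is a set of $\ell$ points of the form
$$\Lambda_i(l,u,j,u')=\{(z,i(z)):z=(l,u,j,b),\ b\in E_{u'}\}.$$
It starts in the cell $(l,u)$ and *points to* the cell $(\sigma_j(l),u')$. For $c\in\mathcal C$, let
$$G_{i,c}=\bigcup_{l\in[h],\,j\in[40]}\Lambda_i\big(l,c_l,j,c_{\sigma_j(l)}\big).$$
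This is a disjoint union, of size $s=40h\ell$.

The distribution $p_{i,c}$ gives mass $1/2$ to the line $i$, spreads mass $1/h$ uniformly over $G_{i,c}$, and gives the rest to $\star$. Let $\mathcal P$ be the convex hull of all the $p_{i,c}$. The relevant scale of squared error is
$$\Delta=\frac1{h^2s}.$$

**The arms.** The arm $g_0$ returns $X$ if $X$ is a line, and returns $\bot$ otherwise.

There is also an arm $g_{i,l,u}$ for each line $i$ and each cell $(l,u)$. For a slot $z$ of that cell, it returns $z$ if $X$ is the point $(z,i(z))$ or a line *other than $i$* through that point. In all other cases it returns $\bot$. This is well defined because any other line meets $i$ at most once.

**Lemma 8.** There is a constant $c_0>0$ such that $\varepsilon_{\rm pas}(T)\ge\Delta/8$ for large $h$ and all $T\le c_0h^8\log h$.

*Proof.* Choose a line $i^*$ and a word $c$ independently and uniformly. Let $p=p_{i^*,c}$, and reveal $i^*$ to the estimator. We bound the information that one output carries about $c$ given $i^*$. It is zero for $g_0$. For $g_{i,l,u}$ there are three cases.

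1. The lines coincide, which has probability $M^{-2}$. Averaged over $c$, the output differs from $\bot$ with probability at most $(2/h)h^{-2}$. It has $40L$ other values, so its entropy is $O(h^{-3}\log h)$.
2. The lines are distinct and meet at a slot $z$ of the cell. This has probability at most $40L/M\le h^{-2}$. The output is $z$ or $\bot$, and the probability of $z$ is $1/2$ or $1/2+1/(hs)$. The latter requires $c_l=u$. Comparing with a fair coin bounds the information by $(2/h)\cdot4/(hs)^2$.
3. In all remaining cases the output is $\bot$.

Each pull therefore gives information $O(h^{-7}/\log h)$.

Condition on the passive sequence of arms, which is independent of $(i^*,c)$. The outputs are independent given $(i^*,c)$, so the total information is at most the sum over pulls. For small $c_0$ this is at most $h/32$. By Fano's inequality, every decoder of $c$ errs with probability at least $1/2$.

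For distinct words, $|p_{i,c}-p_{i,c'}|^2\ge2(1-\gamma)\Delta\ge\Delta$. An estimate with squared error below $\Delta/4$ thus identifies $c$. The expected squared error is at least $\Delta/8$. ∎

*Proof of Theorem 3.* Take the largest $h$ whose alphabet has at most $n$ symbols, and pad it with symbols of probability zero. Then $n=\Theta(h^4\log^2h)$.

Theorem 4 below gives an active policy with $t=O(h^3\log^2h)$ pulls and error at most $\varepsilon:=13\gamma\Delta$. By the choice of $\gamma$, we have $\alpha\varepsilon=\Delta/8$. Moreover,
$$t\,n^{5/4}/\log^4n=O(h^8\sqrt{\log h}),$$
which is below $c_0h^8\log h$ for large $n$. Lemma 8 completes the proof. ∎

## V. Proposed Sequential Distribution Learning Algorithm

We now give an active policy that works on the whole convex hull. Write $p=\sum_{i,c}\pi_{i,c}\,p_{i,c}$ for a probability vector $\pi$. Let $x$ be $h$ times the restriction of $p$ to the points, so that
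$$x=\frac1s\sum_{i,c}\pi_{i,c}\mathbf 1_{G_{i,c}} .$$
Distinct sets $G_{i,c}$ share at most $\gamma s$ points. Hence
$$x(G_{i,c})\le\pi_{i,c}+\gamma. \tag{5}$$

### A. Combining observations to estimate link weights

The *weight* of a link $\Lambda$ is
$$\operatorname{wt}(\Lambda)=40h^2\,p(\Lambda)=\sum_{i,c}\pi_{i,c}\frac{|G_{i,c}\cap\Lambda|}{\ell}\in[0,1].$$
The number $x(G_{i,c})$ is the average weight of the $40h$ links forming $G_{i,c}$.

For $\Lambda=\Lambda_i(l,u,j,u')$, let $\pi(\Lambda)$ be the sum of $\pi_{i,c}$ over the words with $c_l=u$ and $c_{\sigma_j(l)}=u'$. Their sets $G_{i,c}$ contain $\Lambda$. Every other set $G_{i',c}$ meets $\Lambda$ in at most $\max\{1,\gamma\ell/4\}=\gamma\ell/4$ points. Therefore
$$\pi(\Lambda)\le\operatorname{wt}(\Lambda)\le\pi(\Lambda)+\gamma/4. \tag{6}$$

Fix a line $i$. Let $\nu(l,u)$ be the probability that $X$ is a line other than $i$ which meets $i$ at a slot of the cell $(l,u)$. The algorithm begins with $\lceil1/(\gamma\Delta)\rceil$ pulls of $g_0$. Let $\hat\nu(l,u)$ be the resulting empirical frequency, and define
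$$\operatorname{price}(l,u)=\hat\nu(l,u)+h^{-2}.$$
The events for different cells are disjoint, so the prices on each line sum to at most $2$.

To *read* a cell, pull each of $g_{i,l,u}$ and $g_0$
$$\big\lceil C_1h^4\log h\cdot\operatorname{price}(l,u)\big\rceil$$
times, where $C_1$ is a large constant. For a link $\Lambda$ starting in this cell,
$$p(\Lambda)=\Pr\{g_{i,l,u}(X)\text{ is a slot of }\Lambda\}-\Pr\{X\text{ is a line other than }i\text{ that meets }\Lambda\}.$$
Replacing both probabilities by their empirical frequencies gives an estimate of $\operatorname{wt}(\Lambda)$.

**Lemma 9.** Suppose that cells are read on at most $4/\gamma$ lines, each cell at most twice per line. With probability $1-o(1)$, uniformly in $p$, every estimated weight is within $\gamma/4$ of the true weight.

*Proof.* If $\nu(l,u)\ge h^{-2}$, the Chernoff bound gives $\hat\nu(l,u)\ge\nu(l,u)/2$ except with probability $e^{-h}$. With probability $1-o(1)$, we therefore have $\nu\le2\hat\nu+h^{-2}$ for all lines and cells.

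The points of line $i$ in one cell have total mass at most $h^{-2}$. Both probabilities in the formula for $p(\Lambda)$ are then at most $2\operatorname{price}(l,u)$. For large $C_1$, Bernstein's inequality shows that each is estimated within $\gamma/(320h^2)$, except with conditional probability $h^{-4}$. There are $O(h^3)$ such estimates. ∎

### B. Deciding which arm to pull

Put $r=\lceil\gamma^{-2}\log h\rceil$ and $t=\lceil C_2h^3\log^2h\rceil$, where $C_2$ is a large constant.

**Algorithm 1.**

1. Pull $g_0$ exactly $\lceil1/(\gamma\Delta)\rceil$ times. Keep the lines with empirical frequency at least $\gamma/4$.
2. For each kept line $i$:
   - (a) Let $V$ be the set of cells with price above $128/h^2$.
   - (b) Draw $r$ independent uniform layers and read all their cells.
   - (c) While a link of estimated weight at least $3\gamma/4$ points from a read cell to an unread cell outside $V$, read that cell.
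   - (d) List the words having at least $h/4$ cells that have been read or lie in $V$.
   - (e) Draw $r$ new independent uniform layers and read their cells afresh. For each listed word $c$, let the *score* of $(i,c)$ be the average estimated weight of its $40r$ links in these layers, counted with multiplicity.
3. Give score $0$ to all other pairs $(i,c)$. In the convex hull of the vectors $\mathbf 1_{G_{i,c}}/s$, choose $\hat x$ to minimize $\max_{i,c}|\hat x(G_{i,c})-\operatorname{score}(i,c)|$.
4. Output $\hat x/h$ on the points, the frequencies from Step 1 on the lines, and $1/2-1/h$ on $\star$.

If the budget $t$ runs out, go to Step 4 with any $\hat x$ in that convex hull.

**Theorem 4.** For large $h$, Algorithm 1 has MSE at most $13\gamma\Delta$ for every $p\in\mathcal P$.

*Proof.* We first analyze the algorithm without its budget limit. It keeps at most $4/\gamma$ lines, so we may work on the event of Lemma 9. Call $(i,c)$ *heavy* if $\pi_{i,c}\ge\gamma$. There are at most $1/\gamma$ heavy pairs. Their lines have mass at least $\gamma/2$, so all of them are kept with probability $1-o(1)$.

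*The lists are short.* Fix a kept line. By (6), a link followed in Step 2(c) has $\pi(\Lambda)\ge\gamma/4$. For each $(l,j)$ there are at most $4/\gamma$ such links. Step 2(c) thus reads at most $160h/\gamma$ cells, and Step 2(b) reads at most $rh$. Also $|V|\le h^2/64$, since the prices sum to at most $2$. For large $h$, at most $h^2/32$ cells are read or lie in $V$. By Lemma 7(b), fewer than $8h$ words are listed.

*Every heavy pair is listed.* Let $(i,c)$ be heavy. If at least $h/4$ cells of $c$ lie in $V$, then $c$ is listed.

Otherwise, Lemma 7(a) gives a connected set of at least $h/4$ layers $l$ with $(l,c_l)\notin V$. Step 2(b) draws one of these layers except with probability $(3/4)^r=o(1)$. By (6), every link of $G_{i,c}$ has weight at least $\gamma$. Step 2(c) therefore reaches the cell $(l,c_l)$ for every layer in the connected set, and $c$ is listed.

*The scores are accurate.* The layers in Step 2(e) are independent of the list. For a listed word, the average of the true sampled weights is within $\gamma$ of $x(G_{i,c})$ except with probability $2e^{-2r\gamma^2}\le2h^{-2}$, by Hoeffding's inequality. We take a union bound over the $O(h)$ listed pairs. An unlisted pair is not heavy, so (5) gives $x(G_{i,c})\le2\gamma$. Thus, with probability $1-o(1)$, every score is within $2\gamma$ of $x(G_{i,c})$.

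The vector $x$ is a candidate in Step 3. Hence $|\hat x(G_{i,c})-x(G_{i,c})|\le4\gamma$ for all pairs. If $\hat\pi$ denotes mixture weights for $\hat x$, then
$$|\hat x-x|^2=\frac1s\sum_{i,c}(\hat\pi_{i,c}-\pi_{i,c})\big(\hat x(G_{i,c})-x(G_{i,c})\big)\le\frac{8\gamma}s. \tag{7}$$

*The budget suffices.* Step 1 uses $O(h^3\log h)$ pulls. Step 2(c) reads $O(h)$ cells of price at most $128/h^2$, which also takes $O(h^3\log h)$ pulls. A uniform layer has expected total price at most $2/h$. Steps 2(b) and 2(e) therefore use $O(h^3\log^2h)$ pulls in expectation. For large $C_2$, Markov's inequality shows that they use more than $t/2$ pulls with probability at most $\gamma$.

*The total error.* For large $h$, the algorithm finishes within its budget and satisfies (7) with probability at least $1-2\gamma$. In all cases $|\hat x-x|^2\le2/s$, since both are probability vectors with entries at most $1/s$. The MSE on the points is thus at most
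$$h^{-2}\Big(\frac{8\gamma}s+\frac{4\gamma}s\Big)=12\gamma\Delta.$$
The empirical frequencies of the lines contribute at most $\gamma\Delta$. The mass of $\star$ is known exactly. ∎

## VI. Concluding Remarks

For estimation from indirect samples over convex classes, the largest number of passive pulls that one active pull can replace is $n^{5/4}$, up to a factor of order $\log^4n$ and a constant factor in the error. The upper bound holds at every sample size. It requires no identifiability, and no bound on the number or conditioning of the arms. The excess over the classical factor $n$ comes from noise that depends on the unknown distribution, and it disappears when likelihood ratios are bounded by a constant.

Three questions remain open. We do not know whether the logarithmic loss in Theorem 3 can be removed. The passive estimator in Theorem 1 comes from the minimax theorem, and we make no claim that it is computationally efficient. Finally, for MSE on the full simplex, the largest exponent over all error levels lies between $1$ and $5/4$, and we have not determined it.

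## Appendix

*Proof of Lemma 7.*

(a) Take $20$ independent uniform permutations and their inverses. Two fixed disjoint sets of size at least $h/4$ have no edge between them with probability at most $(3/4)^{5h}$. There are at most $3^h$ such pairs, and $3(3/4)^5<1$. Some choice of permutations therefore joins every such pair.

Suppose that a set of at least $3h/4$ vertices had only components smaller than $h/4$. Some union of its components would have size in $[h/4,h/2)$. The remaining vertices would number more than $h/4$ and have no edge to that union, a contradiction.

(b) Draw the words independently and uniformly. We use the fact that a sum of independent indicators with mean at most $\mu$ reaches $a\ge\mu$ with probability at most $(e\mu/a)^a$.

Two words share one cell on average. They share at least $\gamma h$ cells with probability at most $(e/(\gamma h))^{\gamma h}=o(e^{-h/4})$. A union bound gives the first property with probability $1-o(1)$, and in particular the words are distinct.

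The number of words containing a given cell is binomial with exponentially large mean $|\mathcal C|/h$. The Chernoff bound gives the second property with probability $1-o(1)$.

For the third property, fix a set of at most $h^2/32$ cells. A word has at most $h/32$ cells in it on average. It has at least $h/4$ with probability at most $(e/8)^{h/4}\le e^{-h/4}$. The probability that $8h$ words do so is at most
$$\big(e^{h/8}e^{-h/4}\big)^{8h}=e^{-h^2}.$$
There are at most $2^{h^2}$ sets of cells, so this property also holds with probability $1-o(1)$.

(c) Put $\ell=\lceil96\gamma^{-2}\log h\rceil$ and $L=\ell\lceil8/\gamma\rceil$. Let each $E_u$ be the graph of an independent uniform function from $[\ell]$ to $[\lceil8/\gamma\rceil]$. By Hoeffding's inequality, two graphs share more than $\gamma\ell/4$ elements with probability at most $e^{-\ell\gamma^2/32}\le h^{-3}$. A union bound over pairs completes the proof. ∎
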